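# Locality and Two-Nonterminal Generability Are Undecidable for Regular Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

A language meets a constraint on grammars if some grammar for it does. Abe showed that the constraint of "k-locality" yields feasible learnability, and suggested that natural languages may meet it even though their most concise grammars do not. We ask whether one can tell that a language meets such a constraint when the language is regular and is given by a deterministic finite automaton. We prove that k-locality is undecidable in this setting, over two letters, for every fixed $k\ge 34$ and every fixed rank. We then find the exact threshold for a classical constraint. Whether a given regular language has a context free grammar with at most $k$ nonterminals is decidable for $k=1$, and undecidable for every fixed $k\ge2$, over $k+4$ letters. In the undecidable cases the positive instances are not even recursively enumerable.

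## 1 Introduction

A theory of Universal Grammar should explain why acquisition is feasible, and it should say which languages are possible ones. Abe [1, 2] proposed a constraint which serves the first purpose. A grammar is k-local if no derivation contains more than $k$ kinds of rewriting, and the k-local Ranked Node Rewriting Grammars of any fixed rank are polynomially learnable in the sense of Valiant [14]. Abe further suggested that a natural language might be k-local by way of a redundant "performance" grammar, with no sign of this in its "competence" grammar. This leads to the second question. Given a language, can we tell whether *some* grammar for it meets the constraint?

If the language is given by a context free grammar, one expects the answer to be no. Gruska [7, 8] proved this for the constraint of having few nonterminals. But with such an input one cannot even tell whether the language contains every string. A finite automaton hides nothing of this kind, and here the closest known result is positive: Hashiguchi [11] showed how to compute the least number of nonterminals in a *right linear* grammar for a given regular language. For context free grammars in Chomsky normal form there are bounds in terms of the number of states [6]. We know of no earlier result on the decidability of a fixed bound on the nonterminals of an arbitrary context free grammar, when the input is an automaton.

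In this paper we show that both constraints are undecidable on finite automata: k-locality for fixed $k\ge34$ and fixed rank (Theorem 5.1), and having $k$ nonterminals for fixed $k\geq 2$ (Theorem 6.1). The second bound is optimal. Neither constraint limits the total number of rules or their terminal strings, so each admits infinitely many languages, including all finite ones. The main task is to make this unlimited storage useless.

## 2 Constraints and Computations

### 2.1 A Criterion for Undecidability

"Automaton" means deterministic finite automaton unless we say otherwise, and $\lambda$ is the empty string. Let $W_e$ be the $e$-th recursively enumerable (r.e.) set. The set $\{e\mid W_e\text{ is finite}\}$ is $\Sigma_2$-complete, and hence is not $\Pi_2$ [13].

**Lemma 2.1** *Suppose that an automaton $\mathcal A_{e,n}$ can be computed from $e$ and $n$. Let $\mathcal S$ be a set of automata such that:*

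1. *if $W_e$ is finite, then $\mathcal A_{e,n}\in\mathcal S$ for all large $n$;*
2. *if $W_e$ is infinite, then $\mathcal A_{e,n}\in\mathcal S$ for only finitely many $n$.*

*Then $\mathcal S$ is not r.e.*

**Proof:** $W_e$ is finite just in case $\forall m\,\exists n>m\ \mathcal A_{e,n}\in\mathcal S$. If $\mathcal S$ were r.e., this condition would be $\Pi_2$. □

### 2.2 Computations as Rows of Tiles

From $e$ construct a deterministic Turing machine with tape cells $1,2,\ldots$ which starts at time 1 in cell 1 of a blank tape, never leaves the tape, and never halts. It enumerates $W_e$. For each new element it visits cell 1 once in a *signal* state, which it enters at no other time and which is not its initial state. Let $T$ be the set of times of these visits. Then $1\notin T$, the set $T$ is decidable uniformly in $e$, and $T$ is finite just in case $W_e$ is.

For $1\le i\le t$ let $C_t(i)$ be the content of cell $i$ at time $t$, with the state attached if the head is there. For all other integers $i$ put $C_t(i)=\bot$. From $e$ we can compute a finite table $f$ such that, for all $t\geq1$ and all $i$,
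$$C_{t+1}(i)=f(C_t(i-1),C_t(i),C_t(i+1)).$$

**Definition 2.1 (Tiles)** *A tile is a tuple $(\rho;s_0,s_1,s_2,s_3)$. Its phase $\rho$ is a residue modulo 3, and each $s_i$ is a cell content or $\bot$. We require that $s_1\ne\bot$, and that $s_3=\bot$ if $s_2=\bot$. The tile is first if $s_0=\bot$, last if $s_2=\bot$, and a signal tile if $s_1$ carries the signal state. For tiles $p=(\rho;s_0,\ldots,s_3)$ and $q=(\rho';s'_0,\ldots,s'_3)$:*

*(i) $(p,q)\in H$ if $\rho'=\rho$ and $(s'_0,s'_1,s'_2)=(s_1,s_2,s_3)$.*

*(ii) $(p,q)\in V$ if $\rho'=\rho+1$, $s'_1=f(s_0,s_1,s_2)$, $s'_2=f(s_1,s_2,s_3)$, and moreover $s'_0=\bot\Leftrightarrow s_0=\bot$ and $s'_3=\bot\Leftrightarrow s_2=\bot$.*

For $1\le i\le t$ put
$$z(t,i)=(t \bmod 3;\,C_t(i-1),C_t(i),C_t(i+1),C_t(i+2)).$$
The $t$-th *row* is $Z_t=z(t,1)\cdots z(t,t)$.

**Lemma 2.2**

1. *$z(t,i)$ is first just in case $i=1$, and last just in case $i=t$. The tile $z(t,1)$ is a signal tile just in case $t\in T$. Consecutive tiles of a row are related by $H$, and $(z(t,i),z(t+1,i))\in V$.*
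2. *If $(p,q)\in H$, then $p$ is not last and $q$ is not first. If $(p,q)\in V$, then both tiles are first or neither is.*
3. *If $(z(t,i),q)\in V$, then $q$ is not last.*
4. *If $(z(t,i),q_i)\in V$ and $(q_i,q_{i+1})\in H$ for $1\le i\le t$, then $q_1\cdots q_{t+1}=Z_{t+1}$.*

**Proof:** Parts 1 and 2 follow from the definitions. In 3, the entry $s_2$ of $q$ is $C_{t+1}(i+1)\neq\bot$.

In 4, $V$ determines the phase and the entries $s_1,s_2$ of $q_1,\ldots,q_t$. It also forces $s_0=\bot$ in $q_1$ and $s_3=\bot$ in $q_t$. Then $H$ determines everything else except the entry $s_3$ of $q_{t+1}$. That entry is $\bot$, since the one before it is. □

## 3 Ranked Node Rewriting Grammars

We recall the grammars of [1].

**Definition 3.1** *A ranked node rewriting grammar (RNRG) has finitely many initial trees and finitely many rules $A\to\alpha$. Here $A$ is a nonterminal of some rank $r$, and $\alpha$ is a tree with $r$ leaves marked $\sharp$. The rule replaces a node labeled $A$ by $\alpha$, attaching the $r$ subtrees of that node, in order, at the marked leaves. The language of the grammar consists of the yields of the derivable trees without nonterminals. $RNRG_j$ is the class of grammars in which all ranks are at most $j$.*

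For string languages, a grammar of rank 0 is a context free grammar with finitely many initial strings.

**Definition 3.2** *The kind of a rewriting step consists of the rule applied, the rule or initial tree which introduced the rewritten node, and the address of the node there. A grammar is k-local if each derivation has at most $k$ kinds of step. The class k-local-$RNRL_j$ consists of the languages of the k-local grammars in $RNRG_j$.*

Internal terminal nodes do not affect yields, so we discard them. The *string form* of a tree is defined recursively:

- A leaf gives its label.
- An internal terminal node gives the concatenation of the forms of its subtrees.
- An internal nonterminal node $A$ gives the expression $A(w_1,\ldots,w_r)$, where the $w_i$ are the forms of its subtrees.

Derivations can be carried out on string forms. A *segment* is a maximal run of terminal letters in the form of an initial tree or of a right side. Rewriting never erases a segment or inserts anything into one. Hence every segment used in a derivation is a substring of the string derived.

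**Definition 3.3** *A derivation of a terminal string is $K$-narrow if it uses at most $K$ different nonterminals, each of rank at most $K$, and its initial tree and the right side of each rule it uses have at most $K$ nonterminal occurrences.*

**Lemma 3.1** *In a k-local grammar of rank at most $j$, every derivation of a terminal string is $\max(k,j)$-narrow.*

**Proof:** Every nonterminal occurrence gets rewritten. Different nonterminals give different kinds of step, and so do different addresses in one tree. □

## 4 Languages with Pauses

A narrow derivation may use very long segments. We now show that these are of no help in a language which tolerates pauses of any length.

Fix an alphabet $\Sigma$ and a finite set $\Pi$ of nonempty strings, the *pauses*. Let $\sim$ be the least congruence on $\Sigma^*$ with $\pi\pi\sim\pi$ for all $\pi\in\Pi$. A language is *saturated* if it is a union of classes of $\sim$. A *template* $\tau$ is a sequence $u_0,\pi_1,u_1,\ldots,\pi_r,u_r$ with $u_i\in\Sigma^*$ and $\pi_i\in\Pi$. For $N\ge1$ write
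$$\tau[N]=u_0\pi_1^Nu_1\cdots\pi_r^Nu_r .$$
Thus $\tau[N]\sim\tau[1]$.

**Lemma 4.1 (Pause Lemma)** *Let $\mathcal T$ be a set of templates whose strings $u_i$ all have length at most $\ell$. Let $R_1,R_2,\ldots$ be saturated languages such that:*

*(i) each $R_n$ contains $\tau[1]$ for some $\tau\in\mathcal T$;*

*(ii) for each $\tau\in\mathcal T$, only finitely many $n$ have $\tau[1]\in R_n$.*

*Then, for each $K$, there are only finitely many $n$ for which $R_n$ has a grammar in which all derivations of the strings $\tau[N]$ ($\tau\in\mathcal T$, $N\ge1$) are $K$-narrow.*

**Proof:** Let $G$ be such a grammar for $R_n$. Choose $\tau$ by (i), and choose $N$ greater than the length of every segment of $G$. By saturation $\tau[N]\in R_n$. Fix a derivation of it.

A segment used in this derivation cannot contain a whole block $\pi_i^N$. It therefore lies within some $\pi_i^Nu_i\pi_{i+1}^N$, where a block is omitted at either end of the template. So it is congruent to a string of length at most $\ell+4\max_{\pi\in\Pi}|\pi|$.

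Keep only the initial form and the rules used in the derivation, and replace each of their segments by such a short congruent string. Call the resulting grammar $G_n$. It generates a string congruent to $\tau[1]$. Every string it generates is congruent to one generated by $G$, so $L(G_n)\subseteq R_n$.

By narrowness, $G_n$ has at most $K$ nonterminals, and each of its forms has boundedly many symbols outside its segments. Its forms thus have length bounded independently of $n$. Up to renaming of nonterminals, there are only finitely many such grammars.

If infinitely many $n$ were as in the statement, one grammar would serve as $G_n$ for infinitely many $n$. It generates a string congruent to some fixed $\tau[1]$. By saturation, this $\tau[1]$ would lie in all of those $R_n$, contradicting (ii). □

## 5 K-Locality of Regular Languages Is Undecidable

**Theorem 5.1** *Fix $k\ge34$ and $j\ge0$. Let $\mathcal S$ be a set of automata over $\{a,b\}$ which contains every automaton whose language is in 34-local-$RNRL_0$, and only automata whose language is in k-local-$RNRL_j$. Then $\mathcal S$ is not r.e. In particular, it is undecidable whether the language of a given automaton is in k-local-$RNRL_j$.*

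**Proof:**

**1. The languages.** Fix $e$, and identify the tiles with the numbers $2,\ldots,m$. The number 1 will separate rows. A *spelling* of a sequence $i_1\cdots i_r$ of positive integers is a string in $b^+a^{i_1}b^+\cdots a^{i_r}b^+$. Put
$$\eta_t=1\,Z_1\,1\,Z_2\,1\cdots1\,Z_t\,1 .$$
For $n\le\infty$, let $R_n$ consist of all strings over $\{a,b\}$ except the spellings of those $\eta_t$ with $t\in T$ and $t\le n$. For finite $n$ we can compute an automaton for $R_n$ from $e$ and $n$.

**2. A grammar for $R_\infty$.** Take the following rules, with one nonterminal $E_p$ for each tile $p$:
$$Y\to aY\mid bY\mid\lambda,\qquad P\to bP\mid b,\qquad U\to aU\mid Ub\mid aab,$$
$$Q\to UQ\mid\lambda,\qquad E_p\to UE_pU\mid a^pPQaP .$$
Thus $U$ spells one number greater than 1, together with the pause after it. The initial strings are listed below, with $i,i'$ ranging over $1,\ldots,m$.

- (a) $\lambda$, $aY$, $Ya$ and $Ya^{m+1}Y$. These give the strings which spell no sequence over $\{1,\ldots,m\}$.
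- (b) $P$, $PaaY$, $PaP$, and $PaPa^ibY$ for $i\ne z(1,1)$. The sequence does not begin with $1\,z(1,1)$.
- (c) $Yba^iPa^{i'}bY$ for each illegal pair $(i,i')$. A pair is legal if it is in $H$, or is 1 followed by a first tile, or is a last tile followed by 1.
- (d) $YbaPE_pa^qbY$ for tiles with $(p,q)\notin V$. The tiles $p$ and $q$ stand at the same position in two consecutive blocks of tiles.
- (e) $YaaP$, and $YbaPa^pPQaP$ for each tile $p$ which is not a signal tile. The sequence does not end with 1, or its final block does not begin with a signal tile.

By Lemma 2.2(1), none of these generates a spelling of $\eta_t$ with $t\in T$.

Conversely, a string which is not generated spells a sequence $1\,r_1\,1\cdots1\,r_t\,1$ with nonempty blocks $r_s$ of tiles. By (b) and (c), $r_1=Z_1$. Suppose that $r_s=Z_s$ and $r_{s+1}=q_1q_2\cdots$. If $i\le s$ and $q_i$ exists, then $(z(s,i),q_i)\in V$ by (d). So $q_i$ is not last, and by (c) it is followed by a tile $q_{i+1}$ with $(q_i,q_{i+1})\in H$. Lemma 2.2(4) gives $q_1\cdots q_{s+1}=Z_{s+1}$, and by (c) the block ends there. Thus the sequence is $\eta_t$, and $t\in T$ by (e). The grammar therefore generates $R_\infty$.

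**3. Its locality.** We count the kinds of step in one derivation according to the rule which introduced the rewritten node. The rules for $Y,P,U,Q$ contribute at most $6,2,6,5$ kinds respectively, or 19 in all.

A derivation from (d) uses only one $E_p$. The rule $E_p\to UE_pU$ contributes at most $3+2+3=8$ kinds. The other rule for $E_p$ is used once and contributes 3. The initial string contributes 4. The total is at most 34. Every other derivation has at most $19+5$ kinds.

**4. Conclusion.** If $T$ is finite, then $R_n=R_\infty$ for all large $n$, and so $R_n$ is in 34-local-$RNRL_0$.

If $T$ is infinite, take $\Pi=\{b\}$. For $t\in T$ let $\tau_t[N]$ be the spelling of $\eta_t$ in which every run of $b$'s has length $N$. Each $R_n$ is saturated, and $\tau_t[1]\in R_n$ just in case $t>n$. By Lemmas 3.1 and 4.1, $R_n$ is in k-local-$RNRL_j$ for only finitely many $n$. Lemma 2.1 completes the proof. □

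## 6 The Threshold for Nonterminals Is Two

In this section grammars are ordinary context free grammars. The start symbol $S$ counts as a nonterminal. There is no restriction on the number or the form of the rules.

**Theorem 6.1** *For fixed $k$, consider whether the language of a given automaton has a context free grammar with at most $k$ nonterminals.*

1. *For $k=1$ this is decidable.*
2. *For each $k\ge2$ it is undecidable over an alphabet of $k+4$ letters, and the positive instances are not r.e.*

Part 2 meets two new obstacles. All the checks of Section 5 must be made with two nonterminals. Also, a competing grammar may have arbitrarily many nonterminal occurrences in one rule, so its derivations need not be narrow. We deal with the first obstacle in Subsections 6.1 and 6.2, and with the second in Subsection 6.3.

### 6.1 Checking a Computation without States

Fix $e$. The *tape symbols* are the tiles, an *echo* $\bar p$ for each tile $p$, and two further symbols $\circ$ and $\bullet$. A *tape* is a finite string of tape symbols. Let $\dagger$ be an end marker. The *front* of a tape $x$ consists of the first two symbols of $x\dagger$, or of $\dagger$ alone if $x$ is empty.

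The *permitted successors* of a symbol are as follows.

- After $p$ or $\bar p$: the echo $\bar p$, and any tile $q$ with $(p,q)\in H$. If $p$ is last, also $\dagger$ and any first tile whose phase is that of $p$ plus 2.
- After $\circ$: the symbols $\circ$, $\bullet$ and $\dagger$.
- After $\bullet$: anything.

Two tiles *match* if they are related by $V$ in one order or the other.

**Definition 6.1** *There are two kinds of move on a pair $(x,y)$ of tapes. A single move deletes the initial symbol of one tape, provided it is an echo, a last tile or $\circ$. A joint move deletes the initial symbols of both tapes, provided they are matching tiles.*

*A pair is faulty if one of the following holds:*

*(F1) One front is a symbol followed by something other than a permitted successor.*

*(F2) The tapes begin with tiles which do not match, and both tiles are first or neither is.*

*(F3) One tape is empty, and the other begins with a first tile which is not a signal tile.*

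*(F4) $x=y=\circ$, or both tapes begin with $\bullet$.*

*A pair starts properly if its initial symbols are $(z(1,1),z(2,1))$ or $(\circ,\circ)$. It is clean if it starts properly and no sequence of zero or more moves takes it to a faulty pair.*

Being faulty and starting properly depend only on the two fronts.

For $t\in T$, form the tapes $Z_1Z_3\cdots$ and $Z_2Z_4\cdots$ from the rows $Z_1,\ldots,Z_t$, and insert $N$ copies of $\bar p$ after each tile $p$. Call the resulting pair $(x_{t,N},y_{t,N})$.

**Lemma 6.1**

1. *$(x_{t,N},y_{t,N})$ is clean for all $t\in T$ and $N\geq1$.*
2. *In a clean pair, one of the tapes has no tiles, or has at most $t^2$ tiles for some $t\in T$.*
3. *For $i,j\ge1$, the pair $(\circ^i,\circ^j)$ is not clean. For $i\ge1$ and $j\ge0$, the pairs $(\circ^i\bullet\circ^j,\ \circ)$ and $(\circ,\ \circ^i\bullet\circ^j)$ are clean.*
4. *Doubling one occurrence of an echo does not change whether a pair is clean.*

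**Proof of 1:** The pair starts properly, since $t\geq2$. Faults (F1) and (F4) cannot arise.

Describe what remains of a tape by the position $(r,i)$ of its next tile $z(r,i)$. Let $(t+1,1)$ and $(t+2,1)$ denote the ends of the two tapes. The parity of $r$ identifies the tape. Consider the following pairs of positions:

- $M(r,i)=\{(r,i),(r+1,i)\}$ for $1\le i\le r<t$, together with $M(t,1)$ and $M(t+1,1)$;
- $M'(r)=\{(r+2,1),(r+1,r+1)\}$ for $1\le r<t$;
- $M''(r)=\{(r+2,1),(r+1,r)\}$ for $2\le r<t$.

We start at $M(1,1)$. Apart from deletions of echoes, Lemma 2.2 leaves only these moves:

- If $i<r<t$, a joint move takes $M(r,i)$ to $M(r,i+1)$.
- A joint move takes $M(r,r)$ to $M'(r)$.
- A single move takes $M(r,r)$ to $M''(r)$ if $r\geq2$, and to $M(2,1)$ if $r=1$.
- A single move takes $M'(r)$ to $M(r+2,1)$.

So only the listed pairs are reached. At $M(r,i)$ with $r<t$ the tiles match. At $M(t,1)$ a signal tile faces an end, and at $M(t+1,1)$ no tiles remain. At $M'(r)$ and $M''(r)$, a tile which is not first faces a first tile or an end. Thus (F2) and (F3) never hold.

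**Proof of 2:** By (F1), every symbol deleted in a sequence of moves from a clean pair is followed by a permitted successor.

If both tapes begin with $\circ$, then each lies in $\circ^+$ or has a prefix in $\circ^+\bullet$. By (F4) they do not both have such a prefix. So one tape has no tiles.

Otherwise, call the pair *correct up to $t$* if the tapes begin with the odd and the even rows among $Z_1,\ldots,Z_t$ respectively, each tile followed by some number of its echoes. The pair is correct up to 1. Suppose that it is correct up to $t$. The moves listed above delete exactly $Z_1,\ldots,Z_{t-1}$ and their echoes, reaching $M(t,1)$. One tape now begins with $Z_t$. The other is empty or begins with a first tile $q_1$ of phase $t+1$. This follows from (F1), or from the proper start if $t=1$.

If that tape is empty, then $t\in T$ by (F3). The tape originally had at most $t^2$ tiles, and we are done.

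If not, suppose that $z(t,i)$ faces a tile $q_i$ of phase $t+1$ which is first just in case $i=1$. By (F2) the two match. Their phases exclude $(q_i,z(t,i))\in V$, so $(z(t,i),q_i)\in V$ and $q_i$ is not last. Delete both tiles and their echoes. By (F1), the symbol next after $q_i$ and its echoes is a tile $q_{i+1}$ with $(q_i,q_{i+1})\in H$. It has phase $t+1$ and is not first.

After $t$ such rounds, Lemma 2.2(4) shows that the pair is correct up to $t+1$. The tapes are finite, so the case of an empty tape must eventually occur.

**Proof of 3:** From $(\circ^i,\circ^j)$ we reach the faulty pair $(\circ,\circ)$. In the other pairs the symbol $\bullet$ is never deleted and occurs on one tape only. There are no tiles, and all successors are permitted. So no fault arises.

**Proof of 4:** Doubling $\bar p$ preserves the initial symbols. It adds one suffix to the tape, with front $\bar p\bar p$, and a single move takes this suffix to the next one. All other suffixes keep their fronts. The new front causes no fault, and permits the same moves on the other tape as any front beginning with an echo. So a faulty pair is reachable after the change just in case one was before. □

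### 6.2 A Grammar with Two Nonterminals

The terminal alphabet is $\{0,1,g,h,c,\dagger\}$. Give each tape symbol a *left code* and a *right code*. Those of $\circ$ are $g$ and $h$ respectively. All the others are distinct strings of the form $01^i0$ with $i\ge1$. Let $A$ be the set of left codes and $B$ the set of right codes.

Write $\overleftarrow{x}$ for the left codes of the symbols of $x$ taken in reverse order, and $\overrightarrow{y}$ for the right codes of the symbols of $y$ taken in order. In this notation $\dagger$ stands for itself. Put
$$\langle x,y\rangle=\dagger\,\overleftarrow{x}\,c\,\overrightarrow{y}\,\dagger,\qquad J=B^*\dagger A^*,\qquad F=J(cJ)^* .$$
A string of $F$ with exactly one $c$ lies in $B^*\langle x,y\rangle A^*$ for a unique pair $(x,y)$. We say that it *carries* this pair.

Let $R_\infty$ be $F$ without the strings which carry a clean pair. Let $R_n$ be $F$ without the strings which carry a clean pair in which some tape has at most $n$ tiles. Note that
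$$B^*R_nA^*\subseteq R_n. \tag{1}$$

**Lemma 6.2** *$R_\infty$ has a grammar with two nonterminals. For finite $n$, an automaton for $R_n$ can be computed from $e$ and $n$.*

**Proof:** For a front $u$ ending in $\dagger$, put $\mathrm{left}(u)=\overleftarrow u$ and $\mathrm{right}(u)=\overrightarrow u$. For any other front, put $\mathrm{left}(u)=S\overleftarrow u$ and $\mathrm{right}(u)=\overrightarrow uS$. The rules are:

- (a) $S\to\dagger$, $S\to\beta S$ and $S\to S\alpha$, for $\alpha\in A$ and $\beta\in B$.
- (b) $S\to ScScS$ and $S\to ScScScS$.
- (c) $X\to c$; the rules $X\to\overleftarrow\sigma X$ and $X\to X\overrightarrow\sigma$, where $\sigma$ is an echo, a last tile or $\circ$; and $X\to\overleftarrow pX\overrightarrow q$ for matching tiles $p,q$.
- (d) $S\to\mathrm{left}(u)\,X\,\mathrm{right}(v)$ for each faulty pair of fronts $(u,v)$; and $S\to\mathrm{left}(u)\,c\,\mathrm{right}(v)$ for each pair of fronts which does not start properly.

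The nonterminal $X$ generates exactly the strings $\overleftarrow xc\overrightarrow y$ for which moves can delete all of $(x,y)$. By induction on derivations, every string generated from $S$ is in $F$.

The generated strings without $c$ are exactly those of $J$. Rules (b) then give all strings of $F$ with at least two $c$'s.

A derivation of a string with one $c$ consists of rules (a) followed by one rule (d), in which each $S$ generates an arbitrary member of $J$. Such a derivation exists just in case the pair carried does not start properly or can be moved to a faulty pair. So the grammar generates $R_\infty$.

For the second claim, let $F_n$ be the regular set of strings carrying a pair in which some tape has at most $n$ tiles. Such a pair admits at most $n$ joint moves. Let $A_0$ and $B_0$ be the sets of left and right codes of the symbols deletable by single moves. The strings generated from $X$ with at most $n$ joint moves form a finite union of regular sets
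$$A_0^*\overleftarrow{p_r}A_0^*\cdots\overleftarrow{p_1}A_0^*\;c\;B_0^*\overrightarrow{q_1}\cdots B_0^*\overrightarrow{q_r}B_0^*\qquad(r\le n,\ p_i\text{ matching }q_i).$$
In the right sides of (d), substitute this union for $X$ and substitute $J$ for $S$. Take the union of the results, and multiply by $B^*$ on the left and $A^*$ on the right. This gives a regular set $F'_n$ which agrees with $R_\infty$ on $F_n$. Then $R_n=F\setminus(F_n\setminus F'_n)$, and every step is effective. □

To treat all $k\ge2$ together, add letters $d_1,\ldots,d_{k-2}$. Let $R_n^{(k)}$ be the image of $R_n$ under the regular substitution
$$\dagger\ \mapsto\ \{\dagger\}\cup\bigcup_{i=1}^{k-2}\dagger\, d_i^+\dagger .$$
Thus $R_n^{(2)}=R_n$. An automaton for $R^{(k)}_n$ is again computable, and (1) still holds. We obtain a grammar with $k$ nonterminals for $R_\infty^{(k)}$ by allowing each $\dagger$ in a rule to be replaced by $\dagger D_i\dagger$, with $D_i\to d_iD_i\mid d_i$.

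Call a string *simple* if its occurrences of $\dagger$ and $c$, read in order, are exactly $\dagger,c,\dagger$. A simple string is in $R_n^{(k)}$ just in case it is in $R_n$. Indeed, its preimage in $F$ has one $c$ and therefore already has two $\dagger$'s.

### 6.3 Competing Grammars Are Narrow

Say that a nonterminal $Z$ *pumps* a letter $d$ if $Z\Rightarrow^+d^iZd^j$ with $i+j>0$. We use the following form of the pumping lemma.

**Lemma 6.3** *Fix a grammar, strings $u,v$ and a letter $d$. For large $N$, every derivation tree of $ud^Nv$ has a node and a descendant with the same label, such that the letters below the first but not the second form a nonempty part of the displayed $d^N$. In particular, that label pumps $d$.*

**Proof:** Walk down from the root, always to a child with longest yield. At each step the length falls by at most a constant factor. For large $N$ the path therefore has $|uv|+2$ nodes with the same label and with yields of different lengths. The differences between consecutive ones are $|uv|+1$ disjoint nonempty sets of positions. One of these avoids $u$ and $v$. □

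**Lemma 6.4** *If a grammar with at most $k$ nonterminals generates $R_n^{(k)}$, then all its derivations of strings $\langle x,y\rangle$ are 3-narrow.*

**Proof:** Write $R=R_n^{(k)}$.

**1.** By Lemma 6.3, for each $i\le k-2$ some nonterminal $D_i$ pumps $d_i$ and occurs in a derivation of $\dagger d_i^N\dagger$. These nonterminals are distinct, since no string of $R$ with only two $\dagger$'s contains two different letters $d_i$.

No $D_i$ occurs in a derivation of a simple string, since pumping would give a simple string containing $d_i$. So derivations of simple strings use only $S$ and at most one other nonterminal $Y$.

**2.** We claim that $Y$ exists and pumps $g$. By Lemma 6.1(3), $R$ contains
$$\langle\circ^{N+1},\circ\rangle=\dagger\, g^N\,g\,c\,h\,\dagger .$$
Apply Lemma 6.3 to the displayed $g^N$, and suppose that the label obtained is $S$, with $S\Rightarrow^+g^iSg^j$. Since $\dagger\in R$ and no string of $R$ begins with $g$, we have $i=0$. Hence $j>0$, and the yield $w$ of the upper node ends within the displayed $g^N$.

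Now $w\in R$. By (1), $w\overleftarrow\bullet$ is also in $R$, so it too is derivable from $S$. Substituting it at that node derives $\langle\circ^r\bullet\circ^s,\ \circ\rangle$ for some $r\ge1$ and $s\ge0$. This pair is clean and has no tiles, so the string is not in $R$. The label must therefore be $Y$.

The mirror argument, applied to $\langle\circ,\circ^{N+1}\rangle$, shows that $Y$ also pumps $h$.

**3.** The symbols $\dagger,c,\dagger$ divide a simple string into four intervals, some possibly empty. In a simple string of $F$, no interval contains both $g$ and $h$.

Suppose that a node labeled $Y$ in a derivation of $\langle x,y\rangle$ had a yield containing neither $\dagger$ nor $c$. Applying both pumps at that node would put $g$ and $h$ into one interval, which is impossible. So the yield of every such node contains $\dagger$ or $c$. The same is true of nodes labeled $S$, since every string of $R$ contains $\dagger$.

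There are only three occurrences of these symbols in $\langle x,y\rangle$. Hence no node has more than three nonterminal children. □

**Proof of Theorem 6.1(2):** If $T$ is finite, Lemma 6.1(2) gives $R_n=R_\infty$ for all large $n$. For these $n$, the language $R_n^{(k)}$ has a grammar with $k$ nonterminals.

Suppose that $T$ is infinite. Let $\Pi$ consist of the left and right codes of the echoes. In a string of $F$, any substring $01^i0$ with $i\geq1$ is an occurrence of a code. Doubling a pause, or undoing such a doubling, therefore preserves membership in $F$. It does not change the number of tiles on either tape, and by Lemma 6.1(4) it does not change cleanness. So $R_n$ is saturated. The substitution for $\dagger$ involves neither 0 nor 1, so $R_n^{(k)}$ is saturated too.

For $t\in T$ take the template with $\tau_t[N]=\langle x_{t,N},y_{t,N}\rangle$. The strings outside its pauses have length bounded independently of $t$. By Lemma 6.1(1), $\tau_t[1]\in R_n^{(k)}$ just in case both tapes have more than $n$ tiles. Conditions (i) and (ii) of Lemma 4.1 therefore hold.

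By Lemmas 4.1 and 6.4, $R_n^{(k)}$ has a grammar with at most $k$ nonterminals for only finitely many $n$. Lemma 2.1 completes the proof. □

### 6.4 One Nonterminal

Part 1 is a short application of Hashiguchi's limitedness theorem [10], which states the following. Let a nondeterministic finite automaton have nonnegative integer costs on its transitions, and let the cost of an accepted string be that of its cheapest accepting run. Then it is decidable whether the costs of the accepted strings are bounded.

**Proof of Theorem 6.1(1):** Let $R\subseteq\Sigma^*$ be regular. Call $\alpha\in(\Sigma\cup\{S\})^*$ *sound* if $\alpha\ne S$ and every substitution of members of $R$ for the occurrences of $S$ gives a member of $R$.

The sound strings form an effectively regular set. To see this, run the automaton of $R$ on sets of states, letting $S$ take a set to all states reachable from it by members of $R$. Accept if the final set contains only accepting states.

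Define the cost of $w\in R$ as the least length of a sound $\alpha$ from which $w$ arises by substituting *nonempty* members of $R$. It is finite, since $w$ itself is sound. A nondeterministic automaton computes this cost. It guesses the substituted substrings, checks that they are in $R$ and that $\alpha$ is sound, and pays 1 for each symbol of $\alpha$. It therefore suffices to show that $R$ has a grammar with one nonterminal just in case the costs are bounded.

If the costs are at most $N$, take all rules $S\to\alpha$ with $\alpha$ sound and $|\alpha|\le N$. They generate only members of $R$. They generate every $w\in R$ by induction on $|w|$, since $\alpha\neq S$ makes each substituted string shorter than $w$.

Conversely, suppose that a grammar with one nonterminal generates $R$, and take a smallest derivation tree of $w\in R$. No nonterminal child of the root yields all of $w$. From the right side used at the root, delete the occurrences of $S$ which yield $\lambda$. The result is sound, and $w$ arises from it by substituting nonempty members of $R$. So the cost of $w$ is at most the length of the longest right side. □

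## 7 Discussion: Implications for the Theory of Natural Language Acquisition

Abe's suggestion was that locality can be present in a language without being visible in its competence grammar. Theorem 5.1 shows how complete this invisibility can be. Fix $k\ge34$ and a rank, and give a procedure an automaton for the language and unlimited time. If the procedure never wrongly declares a language k-local, then there is a 34-local regular language which it never declares k-local. The same holds for any effectively axiomatized theory whose assertions of locality are all true. Yet the language in question belongs to a polynomially learnable class. So a constraint can make acquisition feasible while admitting no effective test for which regular languages it allows.

Theorem 6.1 shows that this is not peculiar to locality. It arises as soon as one asks whether two syntactic categories suffice. With one category, the language of that category is the given regular language, and finite state methods apply. A second category may generate a nonregular language, as our $X$ can, although the language as a whole is regular.

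These are worst case results about artificial languages. They do not say that the question is hard for any particular natural language.

## 8 Conclusions

We have shown that two fixed constraints on grammars are undecidable for languages given by finite automata: k-locality for $k\ge34$ at any fixed rank, and a bound of $k\ge2$ on the nonterminals of a context free grammar. The latter bound is exact, and contrasts with Hashiguchi's algorithm for right linear grammars [11].

Several ingredients are borrowed. Generating the invalid computations of a machine goes back to Hartmanis [9], and placing alternate configurations on the two sides of a center to Baker and Book [3]. Meyer and Fischer [12] showed that no recursive function bounds the size of an automaton in terms of that of an equivalent grammar. Beigel and Gasarch [5] relate bounds of this kind to the finiteness problem used in Lemma 2.1. In those trade-offs the stronger description is given and the weaker one is sought, whereas we go in the opposite direction. Our pauses play a role like that of neutral letters in logic [4]. What we add are the Pause Lemma, the checking of a computation by a single nonterminal without states, and the argument which forces every competing grammar to be narrow.

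We have not determined the least $k$ for which k-locality is undecidable. Our proofs also do not cover locality with unbounded rank, or a fixed bound on the number of rules.
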